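\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ball}{ball}

\title{Hamiltonian learning at arbitrarily large time resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
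We consider learning a local Hamiltonian $H$ on $n$ qubits from forward evolutions $e^{-\ii Ht}$, when every evolution must last for time at least $T$. Bakshi, Liu, Moitra, and Tang reached error $\eps$ in total evolution time $O(\log(n)/\eps)$ when $T$ is a small constant, and asked whether efficient learning is possible for arbitrarily large $T$. We show that it is, in the worst case over Hamiltonians of bounded degree:
\begin{enumerate}
\item On a lattice of any fixed dimension, total evolution time $\poly(T)\log(n)/\eps$ suffices, with no ancillas and with classical running time $\widetilde O(n)\poly(T)$;
\item If the interaction structure is unknown, total evolution time $O(\log(n)/\eps)$ still suffices for every fixed $T$;
\item If the structure is unknown and the coefficients lie on a fixed grid, $O(\log^2 n)$ non-adaptive queries determine $H$ exactly, \emph{however large $T$ is}.
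\end{enumerate}
The first result builds local Loschmidt echoes out of approximately conserved quantities. The third is information-theoretic, and rests on a quantum analogue of Ruzsa's triangle inequality.
\end{abstract}

\section{Introduction}

This paper is about \emph{Hamiltonian learning from real-time evolution} when the evolution cannot be interrupted quickly. A system of $n$ qubits is governed by an unknown local Hamiltonian $H=\sum_{a=1}^m\lambda_aE_a$. The learner may apply $e^{-\ii Ht}$ in between operations of its own, and must estimate every $\lambda_a$ to error $\eps$. Its main cost is the \emph{total evolution time}, the sum of the durations $t$ it uses. The shortest of these durations is its \emph{time resolution}.

Huang, Tong, Fang, and Su~\cite{HTFS23} attained the Heisenberg-limited total time $O(\log(n)/\eps)$, with a time resolution that vanishes as $\eps\to0$. Bakshi, Liu, Moitra, and Tang~\cite{BLMT24} attained the same total time at constant time resolution, without knowing the terms $E_a$. Their constant is a small fraction of the inverse interaction strength, so that one query barely moves a local observable. This excludes any device whose interactions are faster than its controls, and they close by asking whether efficient learning survives at arbitrarily large time resolution.

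Suppose, then, that every query must last at least $T\gg1$. With time reversal this would hardly matter, since $e^{-\ii H(T+\tau)}e^{\ii HT}=e^{-\ii H\tau}$. Without it, one query spreads a local operator over about $T^d$ sites of a $d$-dimensional lattice. Short-time expansions no longer apply, and tomography of the light cone costs $\exp(T^d)$. Recent algorithms for long times either pay exponentially in the number of terms~\cite{SLO26}, or use $\poly(n)$ queries to recover a \emph{generic} Hamiltonian up to scale~\cite{CCH26}.

\begin{question}\label{q:one}
Can every lattice Hamiltonian be learned with $\log(n)/\eps$ scaling, at a cost polynomial in the time resolution?
\end{question}

The situation looks worse when the interaction graph is an unknown expander. After time $O(\log n)$ the light cone of each qubit is the whole system, and there is no locality left to exploit.

\begin{question}\label{q:two}
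Can the structure of a Hamiltonian be found with polylogarithmically many queries, when each query is long enough to scramble the entire system?
\end{question}

\subsection{Results}

All Hamiltonians in this paper are \emph{low-intersection}: the $E_a$ are Pauli operators of weight at most $k$, each qubit lies in at most $D$ of them, and $|\lambda_a|\le1$. Our main result answers Question~\ref{q:one}. It makes no assumption of genericity, ergodicity, or integrability.

\begin{theorem}[Learning at any time resolution, see Theorem~\ref{thm:main}]\label{thm:intro}
Let $H$ be a finite-range Hamiltonian on a known $d$-dimensional lattice of $n$ qubits, with $d$ and the range constant. For every $T\ge1$ and $\eps\in(0,1/2)$ there is an algorithm with the following guarantees.
\begin{enumerate}
\item \textup{(Accuracy)} With probability $0.99$, it estimates all coefficients to error $\eps$.
\item \textup{(Time resolution)} It applies $e^{-\ii Ht}$ only for $t\in[T,T+1]$.
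\item \textup{(Evolution time)} Its total evolution time is $\poly(T)\log(n)/\eps$.
\item \textup{(Circuits)} Each experiment prepares a product state, alternates evolution by $H$ with evolution by known local Hamiltonians, and measures every qubit in a Pauli basis.
\item \textup{(Classical overhead)} It runs in time $n\cdot\poly(T,\log(n/\eps))$.
\end{enumerate}
\end{theorem}

On an arbitrary known graph of bounded degree, the overhead is polynomial in the volume of the light cone. If the terms are unknown, we obtain total time $O(\log(n)/\eps)$ and polynomial running time for every fixed $T$ (Corollary~\ref{cor:unknown}). So the evolution time that~\cite{BLMT24} achieves for low-intersection Hamiltonians is attainable at \emph{every} constant time resolution.

\begin{remark}[On the dependence on $T$ and $\eps$]
Total time $\Omega(T/\eps)$ is necessary. The one-qubit Hamiltonians $H_\pm=\sqrt{1-4\eps^2}\,Z\pm2\eps X$ have $e^{-\ii H_\pm t}=\cos t-\ii H_\pm\sin t$, and these two unitaries are within $4\eps$ of each other for all $t$. By a hybrid argument, telling them apart takes $\Omega(1/\eps)$ queries. The exponent of $T$ in Theorem~\ref{thm:intro} depends on $d$ and the range. It is large, and we have not optimized it.
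\end{remark}

Our second result answers Question~\ref{q:two} for discrete coefficients. Write $|U\rangle$ for the \emph{Choi state} of $U$, obtained by applying $U$ to half of a maximally entangled state.

\begin{theorem}[Structure learning after scrambling]\label{thm:scramble}
Let $\mathcal H$ be the set of all low-intersection Hamiltonians on $n$ qubits with parameters $k,D$, with arbitrary terms, whose coefficients are integer multiples of $\eps\in(0,1]$. Let $\tau_0=1/(24(2kD)^4)$. For every $T\ge0$ and $\delta\in(0,1/2)$, there is a measurement on
\[
\poly(k,D)\cdot\eps^{-2}\log^2\frac{n}{\eps\delta}
\]
copies of $|e^{-\ii HT}\rangle\otimes|e^{-\ii H(T+\tau_0)}\rangle$ which, for every $H\in\mathcal H$, outputs $H$ with probability at least $1-\delta$.
\end{theorem}

The number of queries does not depend on $T$. For constant $k\ge2$, $D$, $\eps$, and $\delta$, it is within a factor $O(\log n)$ of optimal, since a hidden perfect matching carries $\Omega(n\log n)$ bits and a query conveys at most $2n$. We do not know how to implement this measurement efficiently.

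\subsection{Technical overview}

Write $Q(t)=e^{\ii Ht}Qe^{-\ii Ht}$, and let $\tau$ be a small constant.

\paragraph{Echoes in place of time reversal.}
Suppose we knew a Hamiltonian $B$ with $e^{\ii BT}Qe^{-\ii BT}\approx Q(T)$ for the few Paulis $Q$ close to a term $a$. We call such a $B$ an \emph{echo} for $a$. Applying $e^{\ii BT}$ before a query cancels its first $T$ units of time as far as these Paulis are concerned. This yields a linear system for $\lambda_a$. The system is exact whatever $B$ is, and the quality of the echo affects only its condition number. So a rough echo gives a precise estimate, and wrong guesses for $B$ do no harm. The difficulty is that $Q(T)$ depends on $T^d$ coefficients, far too many to guess.

\paragraph{Conserved quantities give echoes.}
If $B$ commutes with $H$, then $[H-B,Q(t)]$ is unitarily equivalent to $[H-B,Q]$. Hence a conserved $B$ is a perfect echo as soon as it agrees with $H$ on the $O(1)$ terms touching $Q$, even if it is wrong in the rest of the light cone. The conserved local Hamiltonians form the kernel of a matrix that we can measure at time $T$, and this kernel contains $H$. So we only have to guess $O(1)$ numbers to accuracy $O(1/T)$ and complete each guess to a conserved Hamiltonian. It does not matter whether $H$ has one conserved quantity or extensively many.

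\paragraph{Keeping the defects away.}
From noisy data we can only make $[H,B]$ small \emph{on average} over sites. Imposing a guess at $a$ might concentrate this commutator next to $a$, where it ruins the echo, and we cannot see where it is concentrated. We therefore compute a single covariance matrix $\Sigma$ of nearly conserved Hamiltonians, maximizing the sum of the log-determinants of its local blocks. All completions, for all terms and all guesses, are dominated by $\Sigma$. They then share one small set of bad sites, while maximality ensures that the right guess can be completed for half of the terms.

\paragraph{From some terms to all terms.}
This learns a quarter of the unknown terms in any set that has a small boundary relative to the other unknown terms. On a lattice, such a set exists within distance $\poly(T)$ of every unknown term, so $\poly(T)$ parallel rounds learn everything to accuracy $1/\poly(T)$. From there, a bootstrap comparing the durations $T$ and $T+\tau$ reaches the Heisenberg limit.

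\paragraph{Reversing time inside an entropy.}
For Theorem~\ref{thm:scramble}, let $U$ and $U'$ be the two long evolutions. We cannot apply the short evolution $U'U^\dagger$, but we can use it in a data processing inequality. We show that if the Choi states of $U'U^\dagger$ are nearly orthogonal for different Hamiltonians, then one copy each of $|U\rangle$ and $|U'\rangle$ essentially \emph{halves} the entropy of $H$ conditioned on all earlier copies. Batches of $O(\log n)$ queries give the required orthogonality, and $O(\log n)$ halvings exhaust the entropy.

\subsection{Related work}

\begin{center}\small
\begin{tabular}{l|lll}
 & cost & time resolution & Hamiltonians\\\hline
\cite{HTFS23} & time $\log(n)/\eps$ & $\sqrt\eps$ & known terms\\
\cite{BLMT24} & time $\log(n)/\eps$ & small constant & unknown terms\\
\cite{SLO26} & time $\widetilde O(4^mT^3/\eps)$ & any $T$ & $m$ terms, $\|H\|\le1$\\
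\cite{CCH26} & $\poly(n)$ queries & one random time & generic, up to scale\\
Theorem~\ref{thm:intro} & time $\poly(T)\log(n)/\eps$ & any $T$ & known lattice\\
Theorem~\ref{thm:scramble} & $\log^2n$ queries & any $T$ & unknown terms, fixed grid
\end{tabular}
\end{center}

\paragraph{Hamiltonian learning.}
The closest work is by Shin, Lee, and Oh~\cite{SLO26}, who study the same access model for sparse Hamiltonians that need not be local. Besides the bound above, they obtain total time $m^{O(\log m)}/\eps$ at a constant time resolution. They already use the idea of comparing two long evolutions against a current estimate. Our final bootstrap combines that idea with the framework of~\cite{DOS24,BLMT24}. Other recent algorithms~\cite{LTW26,ST26} have a step size of at most about the inverse interaction strength.

\paragraph{Conservation laws and echoes.}
Li, Zou, and Hsieh~\cite{LZH20} proposed learning $H$ from conservation of energy. Cedillo Vayson de Pradenne, Cotler, and Huang~\cite{CCH26} made this rigorous for random and smoothed ensembles, by proving that $H$ spans the only approximately conserved local direction. They need just one evolution time, which may be unknown; in that model worst-case recovery is impossible. Learning through Loschmidt echoes goes back to~\cite{WGFC14}, and linear constraints from the equations of motion appear in~\cite{BAL19,ZYLB21}. Our echoes resemble the local inversions used for learning shallow circuits~\cite{HLB24}, and the first step of Corollary~\ref{cor:unknown} is the light-cone tomography of that paper. Our log-determinant program is a variant of D-optimal design~\cite{KW60}, and our choice of regions is standard ball growing~\cite{LR99}.

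\paragraph{Entropy inequalities.}
Lemma~\ref{lem:ruzsa} is an approximate form of strong subadditivity for commuting squares~\cite{Pet91,GJL18}, and its proof follows the data processing approach to uncertainty relations~\cite{CCYZ12}. The way we iterate it parallels Ruzsa's proof that the $j$-fold sumset of $A$ has size at least $|A-A|^{1-2^{-j}}$~\cite{Ruz16}. Our contribution is to use such an inequality to remove inverse queries.

\subsection{Discussion}

Three questions remain open.
\begin{enumerate}
\item Does Theorem~\ref{thm:intro} hold when the positions of the qubits on the lattice are unknown? Corollary~\ref{cor:unknown} pays an additive cost that is exponential in $\poly(T)$.
\item Does Theorem~\ref{thm:scramble} hold for real coefficients, or with an efficient measurement?
\item Can the total evolution time on a lattice be brought down to $O(T\log(n)/\eps)$?
\end{enumerate}

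\section{Background}

Logarithms are natural, and $f\lesssim g$ means $f=O(g)$. Until Section~\ref{sec:scramble}, the parameters $k$ and $D$ are constants on which implicit constants may depend, and $T\ge1$.

\subsection{Linear algebra}

For $N\times N$ matrices, $\|A\|$ is the operator norm, $\ip AB=\tr(A^\dagger B)/N$, and $\|A\|_2=\ip AA^{1/2}\le\|A\|$. The Pauli operators are an orthonormal basis. For a real matrix, $\|\cdot\|_{\infty\to\infty}$ is the largest absolute row sum, which bounds the operator norm if the matrix is symmetric. We write $A_B(t)=e^{\ii Bt}Ae^{-\ii Bt}$, and $A(t)=A_H(t)$ for the unknown Hamiltonian $H$.

We use the following estimation procedure.

\begin{fact}[{\cite[Section 4.1]{BLMT24}, after \cite{HKT24}}]\label{fact:shadow}
With $e^{O(w)}\xi^{-2}\log(n/\delta)$ applications of an $n$-qubit unitary $Z$, one can estimate $\ip P{ZQZ^\dagger}$ to error $\xi$ for all Paulis $P,Q$ of weight at most $w$, with failure probability $\delta$. Each experiment prepares random Pauli eigenstates, applies $Z$, and measures in random Pauli bases.
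\end{fact}

Each estimate is an average of bounded, independent, unbiased samples. So if $Z$ is drawn afresh from a distribution in each experiment, the same procedure estimates the mean of $\ip P{ZQZ^\dagger}$.

\subsection{Local Hamiltonians and light cones}

For $u\in\mathbb R^m$ let $H(u)=\sum_au_aE_a$, where the $E_a$ are distinct non-identity Paulis, so that $H=H(\lambda)$. Two terms are \emph{adjacent} if their supports intersect. Let $\dist$ be the resulting graph distance, let $\ball(a,r)$ be the set of terms within distance $r$ of $a$, and let $\beta(r)=\max_a|\ball(a,r)|$.

\begin{definition}
The \emph{light-cone volume} is $V=2T\beta(\lceil T\rceil)$. The terms have \emph{polynomial growth} if $\beta(r)=O(r^d)$ for $r\ge1$ and a constant $d$. In that case $V=T^{O(1)}$.
\end{definition}

We include all single-qubit Paulis among the terms, with coefficient zero if necessary. This changes $\beta$ by a constant factor. With $\dd=k(D+3)$ we have $\beta(r)\le\dd^r$, and so $\log V=O(T)$. Since $\beta(r+s)\le\beta(r)\beta(s)$ for integers $r,s$, we also have $\beta(O(T))=V^{O(1)}$.

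\begin{fact}[Lieb--Robinson bound \cite{LR72,HK06}]\label{fact:lr}
Let $H_0=H(u)$ with $\|u\|_\infty\le1$. Then
\[
\|[(E_a)_{H_0}(t),E_b]\|\le2\sum_{j\ge\max(0,\dist(a,b)-1)}\frac{(2\dd|t|)^j}{j!}.
\]
\end{fact}

This form comes from iterating the standard inequality $f_a(t)\le f_a(0)+2\sum_{c\in\ball(a,1)}\int_0^tf_c$ for the left side $f_a(t)$. For any $z\ge1$ the right side is at most $2e^{2\dd z|t|}z^{1-\dist(a,b)}$, and we take $z=(2\dd)^2$.

Call a Pauli \emph{near $a$} if it is proportional to a product of at most two terms in $\ball(a,1)$. By Fact~\ref{fact:lr} and the Leibniz rule, there is a constant $c$ such that for $P$ near $a$, $Q$ near $b$, and $|t|\le T+1$,
\begin{equation}\label{eq:kappa}
\|[P_{H_0}(t),Q]\|\le\kappa(a,b):=\min\{2,\ e^{cT}(2\dd)^{-2\dist(a,b)}\}.
\end{equation}
At most $\dd^j$ terms lie at distance $j$ from $a$. Splitting the sums at distance $cT$, we find a number $v=V^{O(1)}$, $v\ge1$, such that for all $a$ and all integers $r\ge0$,
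\begin{equation}\label{eq:sums}
\sum_b\kappa(a,b)\le v,\qquad\sum_b\sqrt{\kappa(a,b)}\le v,\qquad\sum_{b\notin\ball(a,r)}\kappa(a,b)\le e^{cT}2^{-r}.
\end{equation}
For $|t|\le1$ we may use \eqref{eq:kappa} and \eqref{eq:sums} with $T=1$, where $v=O(1)$.

\section{Constructing echoes from conserved quantities}

For each term $a$, fix a single-qubit Pauli $P_a$ that anticommutes with $E_a$. Let $I_a\subseteq\ball(a,1)$ be the set of terms that anticommute with $P_a$. For $b\in I_a$ put $Q_{ab}=\ii E_bP_a$. Up to sign these are distinct Paulis near $a$, with the same supports as the $E_b$, and
\begin{equation}\label{eq:deriv}
\ii[H,P_a]=2\sum_{b\in I_a}\lambda_bQ_{ab}.
\end{equation}

\begin{definition}[Echo]
A Hermitian $B$ is an \emph{echo} for $a$ if $\|(Q_{ab})_B(T)-Q_{ab}(T)\|\le\frac1{8\dd}$ for all $b\in I_a$.
\end{definition}

Fix a sufficiently small constant $\tau\in(0,1]$, and then a sufficiently small constant $c_0>0$. The implicit constants in this section's error bounds may depend on $\tau$ but not on $c_0$. Set
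\[
\theta=\frac{c_0}T,\qquad\gamma=\frac{c_0^2}{T^4v^3}\le\frac18,
\]
and choose an integer $2\le r=O(T)$ for which the last sum in \eqref{eq:sums} is at most $\gamma/2$. Define the real symmetric \emph{conservation matrix}
\begin{equation}\label{eq:M}
M_{ab}=\delta_{ab}-\frac14\sum_{t\in\{T,T+\tau\}}\big(\ip{E_a}{E_b(t)}+\ip{E_b}{E_a(t)}\big).
\end{equation}

The algorithm will maintain a set of \emph{solved} terms $b$, each with an estimate $\hat\lambda_b\in[-1,1]$ satisfying $|\hat\lambda_b-\lambda_b|\le\gamma$. Let $A$ be a non-empty set of unsolved terms. A term $a\in A$ is \emph{exposed} if $\ball(a,r)$ contains an unsolved term outside $A$. The set $A$ is \emph{admissible} if at most $\gamma|A|$ of its terms are exposed. The goal of this section is the following statement.

\begin{proposition}[Finding echoes]\label{prop:echo}
Suppose we are given an admissible set $A$, the estimates of the solved terms, and a symmetric matrix $\widehat M$ that vanishes on pairs at distance more than $r$ and satisfies $\|\widehat M-M\|_{\infty\to\infty}\le\gamma$. In classical time $\poly(|A|,V)$ we can compute, for each $a\in A$, a list of $T^{O(1)}$ Hamiltonians with terms in $\ball(a,r)$ and coefficients $O(1)$. For at least $|A|/4$ of the terms $a$, the list contains an echo for $a$.
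\end{proposition}

\subsection{Approximate conservation}

\begin{lemma}\label{lem:M}
We have $M\lambda=0$ and $|M_{ab}-\delta_{ab}|\le\kappa(a,b)$. Further, $\|[H,H(u)]\|_2^2\lesssim u^\top Mu$ for every $u\in\mathbb R^m$.
\end{lemma}

\begin{proof}
The first claim holds because $H$ is fixed by its own evolution. For the second, every operator $O$ satisfies $\ip{E_b}O=\frac12\ip{E_b}{O-P_bOP_b}$, so $|\ip{E_b}O|\le\frac12\|[O,P_b]\|$. Now apply \eqref{eq:kappa}.

For the third, let $X=H(u)$ and $C=\ii[H,X]$. Expanding the squares shows that
\[
u^\top Mu=\frac14\sum_{t\in\{T,T+\tau\}}\|X(t)-X\|_2^2.
\]
Hence $\|X(\tau)-X\|_2^2=\|X(T+\tau)-X(T)\|_2^2\le8u^\top Mu$.

The operator $C$ is a combination of Paulis of weight at most $2k$. Restricted to these, the matrix of $[H,\cdot]$ in the Pauli basis has $O(1)$ non-zero entries in each row and column, each of magnitude at most $2$. So $\|C(s)-C\|_2\le s\|[H,C]\|_2\lesssim s\|C\|_2$. Since $X(\tau)-X=\int_0^\tau C(s)\,ds$, for small enough $\tau$ we get $\|X(\tau)-X\|_2\ge\frac\tau2\|C\|_2$.
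\end{proof}

Next we split the failure of conservation into local pieces. The matrices $K_a$ below depend on $H$, and the algorithm never sees them.

\begin{lemma}[Local defects]\label{lem:defect}
There are positive semidefinite matrices $K_a$ with $\sum_aK_a\preceq O(v^2)M$ such that, for all $u\in\mathbb R^m$, all $Q$ near $a$, and all $t\in[0,T]$,
\[
\|[H(u),Q(t)]\|\le\|[H(u),Q]\|+T\sqrt{u^\top K_au}.
\]
\end{lemma}

\begin{proof}
Let $X=H(u)$ and write $C=\ii[H,X]=\sum_Fc_F(u)F$. Here $F$ ranges over the Paulis proportional to a product of two adjacent terms, and each $c_F$ is a real linear form. Let $b(F)$ be one of the two terms. Then $F$ is near $b(F)$, and each term is $b(F)$ for at most $\dd$ choices of $F$. By \eqref{eq:kappa},
\begin{align*}
\|[X,Q(t)]\|=\|[X(-t),Q]\|&\le\|[X,Q]\|+\int_0^t\|[C(-s),Q]\|\,ds\\
&\le\|[X,Q]\|+T\sum_F\kappa(a,b(F))\,|c_F(u)|.
\end{align*}
Define $K_a$ by $u^\top K_au=\dd v\sum_F\kappa(a,b(F))\,c_F(u)^2$. The stated bound follows from Cauchy--Schwarz and \eqref{eq:sums}. Finally, $\sum_au^\top K_au\le\dd v^2\|C\|_2^2\lesssim v^2u^\top Mu$ by Lemma~\ref{lem:M}.
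\end{proof}

\subsection{Completing local guesses}

For a matrix $\Sigma$, let $\Sigma[J]$ denote its principal submatrix on the index set $J$.

\begin{lemma}\label{lem:cover}
Let $\mathcal K$ be a convex set of positive semidefinite matrices indexed by a finite set $A$, and let $\theta\in(0,1]$. For each $a\in A$, let $J_a\subseteq A$ have size at most $L$, and put $R=e2^L+\sqrt L$. Suppose $\Sigma\in\mathcal K$ maximizes
\[
\Phi(\Sigma)=\sum_{a\in A}\log\det(\theta^2I+\Sigma[J_a])
\]
over $\mathcal K$ up to additive error $|A|$. From $\Sigma$ we can compute lists $\mathcal L_a\subset\mathbb R^A$ of size at most $(7/\theta)^L$ such that:
\begin{enumerate}
\item[\textup{(a)}] every $w\in\mathcal L_a$ satisfies $ww^\top\preceq R^2\Sigma$;
\item[\textup{(b)}] if $u\in[-2,2]^A$ and $uu^\top\in\mathcal K$, then for at least half of the $a\in A$, some $w\in\mathcal L_a$ has $|w_b-u_b|\le2R\theta$ for all $b\in J_a$.
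\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_a=\theta^2I+\Sigma[J_a]$, and let $|\sigma|_a^2=\sigma^\top S_a^{-1}\sigma$ for $\sigma\in\mathbb R^{J_a}$. Consider each $\sigma\in(\theta\mathbb Z\cap[-3,3])^{J_a}$ with $|\sigma|_a\le R$. Let $y$ be $S_a^{-1}\sigma$ extended by zeros, and put $w=\Sigma y$ in $\mathcal L_a$. By Cauchy--Schwarz, $ww^\top\preceq(y^\top\Sigma y)\Sigma$. Since $y^\top\Sigma y\le|\sigma|_a^2$, this proves (a).

For (b), let $u_J$ denote the restriction of $u$ to $J_a$. The matrix $\Sigma'=(\Sigma+uu^\top)/2$ lies in $\mathcal K$, and $\theta^2I+\Sigma'[J_a]\succeq\frac12(S_a+u_Ju_J^\top)$. Taking determinants gives
\[
|A|\ge\Phi(\Sigma')-\Phi(\Sigma)\ge\sum_{a\in A}\Big(\log(1+|u_J|_a^2)-L\log2\Big).
\]
By Markov's inequality, at least half of the $a$ have $\log(1+|u_J|_a^2)\le2+2L\log2$, and hence $|u_J|_a\le e2^L$. For such an $a$, round $u_J$ to the nearest grid point $\sigma$. Since $S_a\succeq\theta^2I$, we have $|\sigma|_a\le R$, so the corresponding $w$ is in the list. Its restriction to $J_a$ is $\sigma-\theta^2S_a^{-1}\sigma$, and the Euclidean norm of $\theta^2S_a^{-1}\sigma$ is at most $\theta|\sigma|_a\le R\theta$. So each entry of $w-u$ on $J_a$ is at most $R\theta+\theta\le 2R\theta$ in magnitude.
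\end{proof}

\subsection{Proof of Proposition~\ref{prop:echo}}

By Lemma~\ref{lem:M} and \eqref{eq:sums}, $\|\widehat M\|_{\infty\to\infty}\le3v$. We extend vectors and matrices indexed by $A$ by zeros.

\paragraph{A base point.}
By linear programming, find a vector $x$ that equals $\hat\lambda$ on the solved terms, lies in $[-1,1]$ on $A$, vanishes elsewhere, and satisfies
\[
|(\widehat Mx)_a|\le4v\gamma\qquad\text{for every unexposed }a\in A.
\]
To see that this is feasible, let $x^*$ be the vector of this form that equals $\lambda$ on $A$. If $a$ is unexposed, then $x^*$ is within $\gamma$ of $\lambda$ on $\ball(a,r)$. Since $M\lambda=0$,
\[
|(\widehat Mx^*)_a|\le|((\widehat M-M)\lambda)_a|+|(\widehat M(x^*-\lambda))_a|\le\gamma+3v\gamma.
\]
Let $u=x^*-x\in[-2,2]^A$. Then $|(\widehat Mu)_a|$ is at most $8v\gamma$ for unexposed $a$ and at most $6v$ for exposed $a$. As $A$ is admissible, $u^\top\widehat Mu\le28v\gamma|A|$.

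\paragraph{The lists.}
Apply Lemma~\ref{lem:cover} with $J_a=A\cap\ball(a,2)$, so that $L=\dd^2$ and $R=O(1)$, and with
\[
\mathcal K=\{\Sigma\succeq0:\ \Sigma_{bb}\le4\text{ for all }b\in A,\quad\tr(\widehat M\Sigma)\le28v\gamma|A|\}.
\]
This set contains $uu^\top$. It is bounded and contains a ball of radius $\gamma/2$ about $\gamma I$. On it, $\Phi$ is concave and $\poly(|A|/\theta)$-Lipschitz, so the ellipsoid method finds a suitable $\Sigma$ in time $\poly(|A|,V)$. For each $w\in\mathcal L_a$, list the Hamiltonian
\[
B=\sum_{b\in\ball(a,r)}(x_b+w_b)E_b.
\]
By part (a) of the lemma, $|w_b|\le2R$, so the coefficients are $O(1)$.

\paragraph{Many lists contain an echo.}
Every $\Sigma'\in\mathcal K$ has $\tr(M\Sigma')\le\tr(\widehat M\Sigma')+\gamma\tr\Sigma'\le32v\gamma|A|$. Lemma~\ref{lem:defect} then gives $\sum_{a\in A}\tr(K_a(\Sigma+uu^\top))\lesssim v^3\gamma|A|$. So all but $|A|/8$ of the terms $a\in A$ satisfy
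\begin{equation}\label{eq:good}
\tr(K_a(\Sigma+uu^\top))\lesssim v^3\gamma.
\end{equation}
At most $|A|/8$ terms are exposed. Thus at least $|A|/4$ terms $a$ are unexposed, satisfy \eqref{eq:good}, and have a vector $w\in\mathcal L_a$ as in Lemma~\ref{lem:cover}(b). Fix such $a$ and $w$, let $B$ be the corresponding Hamiltonian, and let $Q=Q_{ab}$ for some $b\in I_a$.

Write $H-B=H(u-w)+H(z)$. On $\ball(a,r)$ we have $z=\lambda-x^*$, whose entries there are at most $\gamma$ in magnitude. Elsewhere the entries of $z$ are $O(1)$. So $\|[H(z),Q(t)]\|\lesssim v\gamma$ for $t\in[0,T]$, by \eqref{eq:sums} and the choice of $r$.

Every term that fails to commute with $Q$ lies in $\ball(a,2)$, and $u-w$ vanishes outside $A$. So $\|[H(u-w),Q]\|\lesssim\theta$. By Lemma~\ref{lem:cover}(a) and \eqref{eq:good},
\[
(u-w)^\top K_a(u-w)\le2u^\top K_au+2R^2\tr(K_a\Sigma)\lesssim v^3\gamma.
\]
Lemma~\ref{lem:defect} now shows that, for all $t\in[0,T]$,
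\[
\|[H-B,Q(t)]\|\lesssim\theta+T\sqrt{v^3\gamma}+v\gamma\lesssim c_0/T.
\]
The left side is the norm of the derivative of $t\mapsto e^{\ii B(T-t)}Q(t)e^{-\ii B(T-t)}$. Integrating gives $\|Q(T)-Q_B(T)\|\lesssim c_0$. For small enough $c_0$, $B$ is an echo for $a$.\qed

\section{Algorithm}

\begin{theorem}\label{thm:main}
Let $H$ be a low-intersection Hamiltonian with known terms, let $T\ge1$, and let $\eps,\delta\in(0,1/2)$. Algorithm~\ref{alg:main} applies $e^{-\ii Ht}$ only for $t\in[T,T+1]$, and outputs $\hat\lambda$ with $\|\hat\lambda-\lambda\|_\infty\le\eps$ with probability at least $1-\delta$.
\begin{enumerate}
\item[\textup{(a)}] If the terms have polynomial growth, its total evolution time is $T^{O(1)}\log(n/\delta)/\eps$, and its classical running time is $n\cdot\poly(T,\log\frac n{\eps\delta})$.
\item[\textup{(b)}] In general, its total evolution time is $V^{O(1)}(\log n+1/\eps)\log(n/\delta)$, and its classical running time is $\poly(n,V,\log\frac1{\eps\delta})$.
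\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is case (a), with the terms taken to be all Paulis of diameter at most the interaction range.

\begin{remark}[On gate complexity]
The known Hamiltonians that we apply have the same terms as $H$ and coefficients $O(1)$. They run for a total time at most a constant times the total evolution time. Standard Hamiltonian simulation therefore implements the experiments of case (a) with $\poly(n,T,1/\eps,\log(1/\delta))$ gates.
\end{remark}

\subsection{Testing candidate echoes}

\begin{lemma}\label{lem:test}
Suppose each term $a$ is given a candidate Hamiltonian $B_a$ with terms in $\ball(a,r)$. With $V^{O(1)}\log(n/\delta)$ queries of duration in $[T,T+\tau]$, we can accept or reject every candidate so that, with probability $1-\delta$, every echo is accepted and every accepted $B_a$ yields an estimate $\hat\lambda_a\in[-1,1]$ with $|\hat\lambda_a-\lambda_a|\le\gamma$.
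\end{lemma}

\begin{proof}
Fix $a$. For $b,b'\in I_a$, let $O_b=(Q_{ab})_{B_a}(T)$ and
\[
\Gamma_{bb'}=\frac1\tau\int_T^{T+\tau}\ip{O_b}{Q_{ab'}(t)}\,dt,\qquad g_b=\frac{\ip{O_b}{P_a(T+\tau)}-\ip{O_b}{P_a(T)}}{2\tau}.
\]
Integrating \eqref{eq:deriv} gives the exact identity $\Gamma\lambda_{I_a}=g$, whatever $B_a$ is. If $B_a$ is an echo and $\tau\le1/(16\dd^2)$, then for $t\in[T,T+\tau]$,
\[
|\ip{O_b}{Q_{ab'}(t)}-\delta_{bb'}|\le\|O_b-Q_{ab}(T)\|+\|Q_{ab'}(t)-Q_{ab'}(T)\|\le\frac1{8\dd}+2\dd\tau\le\frac1{4\dd}.
\]
In that case $\|\Gamma-I\|_{\infty\to\infty}\le1/4$.

Take estimates with $\|\widehat\Gamma-\Gamma\|_{\infty\to\infty}\le\gamma/4$ and $\|\hat g-g\|_\infty\le\gamma/4$. Accept if $\|\widehat\Gamma-I\|_{\infty\to\infty}\le1/2$, which holds for every echo. Upon acceptance,
\[
\|\widehat\Gamma^{-1}\hat g-\lambda_{I_a}\|_\infty\le2\|\hat g-\widehat\Gamma\lambda_{I_a}\|_\infty\le\gamma.
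\]
Since $a\in I_a$, this gives an estimate of $\lambda_a$, which we clip to $[-1,1]$.

It remains to obtain $\widehat\Gamma$ and $\hat g$ for all $a$ together. Color the terms with $\beta(2r+1)=V^{O(1)}$ colors so that terms of the same color are more than $2r+1$ apart. Within a color class, the balls of radius $r$ occupy disjoint sets of qubits. So if $B$ is the sum of the $B_a$ over the class, then $(Q_{ab})_B(T)=O_b$. For any Pauli $F$,
\[
\ip{O_b}{F(t)}=\ip F{ZQ_{ab}Z^\dagger},\qquad Z=e^{-\ii Ht}e^{\ii BT}.
\]
For each color, apply Fact~\ref{fact:shadow} with accuracy $\Theta(\gamma)$ three times: with $t=T$, with $t=T+\tau$, and with $t$ uniform in $[T,T+\tau]$.
\end{proof}

\subsection{Improving an estimate}

Let $\eta_0=\tau/(320T^2v^2)$. We take $c_0$ small enough that $\gamma\le\eta_0$.

\begin{lemma}\label{lem:boot}
Suppose we know $H_0=H(\lambda^0)$ with $\|\lambda^0\|_\infty\le1$ and $\|\lambda-\lambda^0\|_\infty\le\eta\le\eta_0$. Using queries of durations $T$ and $T+\tau$, with total evolution time $V^{O(1)}\log(n/\delta)/\eta$, we can find with probability $1-\delta$ an estimate of the same form with error $\eta/2$. This does not require knowledge of the terms.
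\end{lemma}

\begin{proof}
Let $\Delta=H-H_0$, $T'=T+\tau$, and $s=\lfloor\eta_0/\eta\rfloor$. In this proof, $\tilde A(t)$ denotes $A_{H_0}(t)$. The unitaries
\[
Y_1=e^{\ii H_0T'}e^{-\ii HT'},\qquad Y_2=e^{\ii H_0T'}e^{-\ii HT}e^{-\ii H_0\tau}
\]
are the propagators of the time-dependent Hamiltonian $\tilde\Delta(t)$ over $[0,T']$ and over $[\tau,T']$, respectively. So $Y_j^s$ is the propagator of the Hamiltonian $h(t)$ that runs through the corresponding interval $s$ times. If $W'=-\ii hW$ and $W(0)=I$, then integrating twice gives
\[
W(t)^\dagger PW(t)=P+\ii\int_0^t[h(t_1),P]\,dt_1-\int_0^t\!\!\int_0^{t_1}W(t_2)^\dagger[h(t_2),[h(t_1),P]]W(t_2)\,dt_2\,dt_1.
\]
Let $P=E_p$ be a single-qubit Pauli. By \eqref{eq:kappa} and the Jacobi identity, for $t_1,t_2\in[0,T']$,
\begin{align*}
\|[\tilde E_b(t_2),[\tilde E_a(t_1),P]]\|&\le2\min\{\kappa(a,p),\ \kappa(a,b)+\kappa(b,p)\}\\
&\le2\sqrt{\kappa(a,p)}\big(\sqrt{\kappa(a,b)}+\sqrt{\kappa(b,p)}\big).
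\end{align*}
Summing over $a$ and $b$ bounds the double commutator above by $4\eta^2v^2$. For each $Y_j^s$, the double integral is therefore at most $2(sT'\eta v)^2\le s\tau\eta/40$.

The first-order terms for $Y_1^s$ and $Y_2^s$ differ by $\ii s\int_0^\tau[\tilde\Delta(t),P]\,dt$. The operator $[H_0,\Delta]$ is a sum of $O(1)$ Paulis near each term, with coefficients $O(\eta)$. So \eqref{eq:kappa} and \eqref{eq:sums} for unit times give $\|[\tilde\Delta(t)-\Delta,P]\|\lesssim t\eta$ for $t\le1$. For small enough $\tau$, we conclude that
\begin{equation}\label{eq:boot}
\big\|Y_1^{-s}PY_1^s-Y_2^{-s}PY_2^s-\ii s\tau[\Delta,P]\big\|\le s\tau\eta/10.
\end{equation}

Let $F$ be any non-identity Pauli of weight at most $k$; if the terms are known, we only consider terms. Choose a single-qubit $P$ that anticommutes with $F$, and let $Q=\ii FP$. Then $\ip Q{\ii[\Delta,P]}=2\ip F\Delta$. Use Fact~\ref{fact:shadow} to estimate $\ip Q{Y_j^{-s}PY_j^s}$ to error $s\tau\eta/20$ for $j=1,2$. By \eqref{eq:boot}, this determines $\ip F\Delta$, and hence $\ip FH$, to error $\eta/10$. Set the estimates of magnitude at most $\eta/10$ to zero, and clip the others to $[-1,1]$. The result is supported on the terms of $H$ and has error at most $\eta/5$.

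Since $s\eta\ge\eta_0/2$, this takes $V^{O(1)}\log(n/\delta)$ experiments. Each has evolution time at most $sT'\le1/\eta$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{algorithm}[Learning from evolutions of duration at least $T$]\label{alg:main}\mbox{}
\begin{enumerate}
\item Use Fact~\ref{fact:shadow} to estimate the entries of $M$ at distance at most $r$ to error $\gamma/(2\beta(r))$. Let $\widehat M$ be the symmetric matrix with these entries and zeros elsewhere. Mark all terms unsolved.
\item While some term is unsolved, perform the following round.
\begin{enumerate}
\item In the case of polynomial growth, choose a set for each unsolved $y$ as follows. Let $A_j$ be the set of unsolved terms in $\ball(y,jr)$, and take the first $A_j$, $j\ge1$, with $|A_{j-1}|\ge(1-\gamma)|A_j|$. In the general case, choose just the set of all unsolved terms.
\item Apply Proposition~\ref{prop:echo} to each chosen set.
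\item Test all listed candidates by Lemma~\ref{lem:test}, one candidate per term at a time. Mark each term with an accepted candidate as solved, and record its estimate.
\end{enumerate}
\item Apply Lemma~\ref{lem:boot} with $\eta=\gamma,\gamma/2,\gamma/4,\dots$ until the error is at most $\eps$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that all estimates meet their accuracy guarantees. By Lemma~\ref{lem:M} and the choice of $r$, we have $\|\widehat M-M\|_{\infty\to\infty}\le\gamma$. By Lemma~\ref{lem:test}, every solved term is accurate to $\gamma$, so errors do not accumulate between rounds. We now count the rounds.

In the general case no term is exposed. Each round solves a quarter of the remaining terms, so there are $O(\log n)$ rounds.

In the case of polynomial growth, the exposed terms of $A_j$ lie outside $A_{j-1}$, so the chosen sets are admissible. If no index up to $j$ is chosen, then $e^{\gamma j}\le|A_j|\le\beta(jr)=O((jr)^d)$, which forces $j\le T^{O(1)}$. So the set chosen for $y$ lies in $\ball(y,\ell)$, for a fixed $\ell=T^{O(1)}$. As long as $y$ is unsolved, each round solves a new term in $\ball(y,\ell)$. Thus all terms are solved after $\beta(\ell)=T^{O(1)}$ rounds. In each round a term belongs to at most $\beta(\ell)$ chosen sets, so it receives $T^{O(1)}$ candidates.

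In both cases a round makes $V^{O(1)}$ calls to Lemma~\ref{lem:test}. We stop the algorithm if it exceeds the above number of rounds, and divide failure probability $\delta/2$ evenly among these calls and Step 1. Then Step 1 and each round cost $V^{O(1)}\log(n/\delta)$ evolution time.

In Step 3, give the $i$th iteration from the end failure probability $\delta/(4i^2)$. That iteration has $\eta\ge2^{i-1}\eps$, so the step costs
\[
\sum_{i\ge1}\frac{V^{O(1)}\log(4i^2n/\delta)}{2^{i-1}\eps}=\frac{V^{O(1)}\log(n/\delta)}\eps.
\]
A union bound gives total failure probability at most $\delta$.

The classical work consists of averaging $mV^{O(1)}$ statistics per call to Fact~\ref{fact:shadow}, and of the convex programs in Proposition~\ref{prop:echo}. Here $m=O(n)$, and under polynomial growth each round has at most $m$ sets, each of size $T^{O(1)}$. This gives the stated running times.
\end{proof}

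\subsection{Application to Hamiltonians with unknown terms}

\begin{corollary}\label{cor:unknown}
Let $H$ be a low-intersection Hamiltonian with unknown terms, and suppose we know a bound $V$ on its light-cone volume; $V=e^{O(T)}$ is always valid. Using durations in $[T,T+1]$, we can learn all Pauli coefficients of $H$ to error $\eps$, with probability $1-\delta$, in total evolution time
\[
\big(\exp(V^{O(1)})+V^{O(1)}/\eps\big)\log(n/\delta).
\]
For fixed $T$, the classical running time is $\poly(n,\log\frac1{\eps\delta})$.
\end{corollary}

\begin{proof}
We only need a starting point for Lemma~\ref{lem:boot}. Let $h$ be a sufficiently small constant times $\eta_0$, and let $t\in\{T,T+h\}$. Averaging an evolved single-qubit Pauli over Pauli conjugations of the distant qubits changes it by at most the sum of the corresponding commutators. By \eqref{eq:sums} and taking products, for every Pauli $Q$ of weight at most $k$, the operator $Q(t)$ is within $O(h^2)$ of an operator on $w=V^{O(1)}$ qubits.

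Use Fact~\ref{fact:shadow} to estimate the Pauli coefficients of weight at most $w$ of all these $Q(t)$, to error $\xi=2^{-w}h^2$. Set the estimates of magnitude at most $2\xi$ to zero. The error in each coefficient is then at most $3\xi$, and also at most the magnitude of the true coefficient. Using the first bound on those $w$ qubits and the second elsewhere, we know $Q(t)$ to error $O(h^2)$ in $\|\cdot\|_2$.

For $F,P,Q$ as in the proof of Lemma~\ref{lem:boot}, we have $\|[H,[H,P]]\|=O(1)$, and so
\[
\ip{Q(T)}{P(T+h)}=\ip Q{P(h)}=2h\ip FH+O(h^2).
\]
This gives every coefficient to error $O(h)\le\eta_0/10$. Round and clip as in Lemma~\ref{lem:boot}, and then iterate that lemma as in Step 3, starting from $\eta=\eta_0$.
\end{proof}

\section{Structure learning after scrambling}\label{sec:scramble}

Theorem~\ref{thm:scramble} follows from a statement about arbitrary families of unitaries.

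\begin{theorem}[Identification without inverses]\label{thm:identify}
Let $(U_x,U'_x)_{x\in\mathcal X}$ be a finite family of pairs of $N\times N$ unitaries. Let $W_x=U'_xU_x^\dagger$, and let $G$ be the Gram matrix $G_{xy}=\ip{W_y}{W_x}$. For each $j\ge0$, there is a measurement on $(|U_x\rangle\otimes|U'_x\rangle)^{\otimes j}$ which, for every $x$, outputs $x$ with probability at least
\[
\|G\|^{-1}\,|\mathcal X|^{-2^{-j}}.
\]
\end{theorem}

\subsection{A quantum Ruzsa inequality}

Let $S(\rho)$ and $S(\rho\|\sigma)$ denote von Neumann entropy and relative entropy. For a family $U=(U_x)$, let $\mathbf U=\sum_x|x\rangle\langle x|\otimes U_x$, and define a channel on $\mathbb C^{\mathcal X}$ by
\[
\mathcal N_U(\rho)=\tr_2\big(\mathbf U(\rho\otimes I/N)\mathbf U^\dagger\big).
\]
It multiplies the entry $\rho_{xy}$ by $\ip{U_y}{U_x}$, so it preserves the diagonal.

\begin{lemma}\label{lem:ruzsa}
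Let $\rho$ be a state on $\mathbb C^{\mathcal X}$ whose diagonal part $\pi$ has full rank. Then
\[
S(\mathcal N_U(\rho)\|\pi)+S(\mathcal N_{U'}(\rho)\|\pi)\le S(\rho\|\pi)+\log\|G\|.
\]
\end{lemma}

\begin{proof}
Any state $\sigma$ with diagonal $\pi$ has $S(\sigma\|\pi)=S(\pi)-S(\sigma)$. Since unitaries preserve entropy,
\begin{align*}
S(\rho\|\pi)-S(\mathcal N_U(\rho)\|\pi)&=S(\mathcal N_U(\rho))-S(\rho)\\
&=S\big(\mathbf U(\rho\otimes I/N)\mathbf U^\dagger\,\big\|\,\mathcal N_U(\rho)\otimes I/N\big).
\end{align*}
Conjugate both arguments by $\mathbf W$ and trace out the second register. As $\mathbf{WU}=\mathbf U'$, the first argument becomes $\mathcal N_{U'}(\rho)$. The second becomes the entrywise product $G\circ\mathcal N_U(\rho)$. By data processing, the quantity above is at least $S(\mathcal N_{U'}(\rho)\,\|\,G\circ\mathcal N_U(\rho))$.

The Schur product theorem, applied to $\|G\|I-G\succeq0$, gives $G\circ\mathcal N_U(\rho)\preceq\|G\|\pi$. The logarithm is operator monotone, so the last relative entropy is at least $S(\mathcal N_{U'}(\rho)\|\pi)-\log\|G\|$.
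\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identify}]
By the minimax theorem and continuity, it suffices to achieve the stated success probability on average over an arbitrary prior $p$ of full support. Let $\pi=\operatorname{diag}(p)$, and let $\rho_j$ be the marginal on the first register of
\[
|\Psi_j\rangle=\sum_x\sqrt{p_x}\,|x\rangle\otimes(|U_x\rangle\otimes|U'_x\rangle)^{\otimes j}.
\]
Then $\rho_{j+1}=\mathcal N_U\mathcal N_{U'}(\rho_j)$. The two channels commute and fix $\pi$. By data processing, $S(\rho_{j+1}\|\pi)$ is at most each of the two terms on the left of Lemma~\ref{lem:ruzsa}, taken at $\rho=\rho_j$. Hence
\[
S(\rho_{j+1}\|\pi)\le\tfrac12S(\rho_j\|\pi)+\tfrac12\log\|G\|.
\]
Since $S(\rho_0\|\pi)=S(\pi)\le\log|\mathcal X|$ and $\|G\|\ge1$, we get $S(\rho_j\|\pi)\le2^{-j}\log|\mathcal X|+\log\|G\|$.

We finish with the square-root measurement. The vector $\sum_{x,y}(\sqrt{\rho_j})_{xy}|x\rangle|y\rangle$ also purifies $\rho_j$, so an isometry on the span of the given states maps $|\Psi_j\rangle$ to it. Applying this isometry and measuring $y$ returns $x$ with probability
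\[
\sum_x(\sqrt{\rho_j})_{xx}^2\ge\big(\tr\sqrt{\rho_j}\sqrt\pi\big)^2\ge e^{-S(\rho_j\|\pi)}.
\]
The first inequality is Cauchy--Schwarz. The second is the standard fact that the Petz--R\'enyi divergence of order $1/2$ is at most the relative entropy.
\end{proof}

\subsection{Overlaps of short evolutions}

To bound $\|G\|$ we need the overlap of two short evolutions to decay exponentially in the squared distance between the Hamiltonians. Such overlaps are usually studied by cluster expansion~\cite{WA23}. We give a direct argument.

\begin{lemma}\label{lem:overlap}
Let $H,H'$ be low-intersection Hamiltonians with parameters $k,D$, possibly with different terms. Let $\Lambda=2kD$. For $0\le t\le1/(24\Lambda^4)$,
\[
|\ip{e^{-\ii H't}}{e^{-\ii Ht}}|\le\exp\big(-t^2\|H-H'\|_2^2/4\big).
\]
\end{lemma}

\begin{proof}
Take the terms $E_a$ to be those of $H$ together with those of $H'$, so that $|\ball(a,p)|\le\Lambda^p$. Write $\Delta=H-H'=\sum_a\Delta_aE_a$ and $Y=e^{-\ii Ht}e^{\ii H't}$. Let $y_F=\ip FY$ for each Pauli $F$. The overlap is $f=y_I$, and $f'=-\ii\sum_a\Delta_ay_{E_a}$.

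Let $P$ be a single-qubit Pauli that anticommutes with $F$, and let $C_P=YPY^\dagger-P$. Then $PYP=Y+PC_PY$ and $\ip F{PYP}=-y_F$, so
\begin{equation}\label{eq:self}
y_F=-\tfrac12\ip F{PC_PY}.
\end{equation}
Let $\|\cdot\|_{\ell_1}$ be the sum of the magnitudes of an operator's Pauli coefficients. With $\operatorname{ad}_X=[X,\cdot]$, Duhamel's formula gives
\[
C_P=-\ii\sum_{j,l\ge0}\frac{(-\ii)^j\,\ii^l\,t^{j+l+1}}{(j+l+1)\,j!\,l!}\operatorname{ad}_H^j\operatorname{ad}_\Delta\operatorname{ad}_{H'}^lP=\sum_{p\ge1}\sum_b\Delta_bC^{(p)}_{P,b}.
\]
Here $C^{(p)}_{P,b}$ collects the summands with $j+l+1=p$ in which $\operatorname{ad}_\Delta$ is replaced by $\operatorname{ad}_{E_b}$.

A nested commutator of $p$ terms with $P$ vanishes unless each term meets $P$ or an earlier term. There are at most $\Lambda^pp!$ such sequences, and each contributes $\ell_1$ norm at most $2^p$. Also $\sum_{j+l=p-1}1/(p\,j!\,l!)=2^{p-1}/p!$. Therefore
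\begin{equation}\label{eq:ell}
\sum_b\|C^{(p)}_{P,b}\|_{\ell_1}\le\tfrac12(4\Lambda t)^p.
\end{equation}
As $|\Delta_b|\le2$, we get $\|C_P\|_{\ell_1}\le8\Lambda t$. By \eqref{eq:self}, every $F\ne I$ has $|y_F|\le4\Lambda t\max_{F'}|y_{F'}|$. Since $4\Lambda t<1$ and $Y\neq0$, the maximum is attained at the identity. So $f\ne0$, and $|y_F|\le4\Lambda t|f|$ for all $F\ne I$.

Now apply \eqref{eq:self} to $F=E_a$. The order-one part of $C_P$ is $-\ii t[\Delta,P]$. It contributes $-\ii t\sum_b\Delta_b\ip{E_a}{E_bY}$, summed over the terms that anticommute with $P$. The summand $b=a$ equals $-\ii t\Delta_af$, and each other summand has magnitude at most $4\Lambda t^2|\Delta_b||f|$. For $p\ge2$ we use \eqref{eq:ell}, noting that $C^{(p)}_{P,b}=0$ unless $b\in\ball(a,p)$. Thus
\[
\Big|\frac{y_{E_a}}f+\ii t\Delta_a\Big|\le4\Lambda t^2\sum_{b\in\ball(a,1)}|\Delta_b|+\frac14\sum_{p\ge2}(4\Lambda t)^p\sum_{b\in\ball(a,p)}|\Delta_b|.
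\]
Multiply by $|\Delta_a|$ and sum over $a$. Since $\sum_{\dist(a,b)\le p}|\Delta_a\Delta_b|\le\Lambda^p\|\Delta\|_2^2$, we obtain
\[
\Big|\frac{f'}f+t\|\Delta\|_2^2\Big|\le\Big(4\Lambda^2t^2+\frac14\sum_{p\ge2}(4\Lambda^2t)^p\Big)\|\Delta\|_2^2\le12\Lambda^4t^2\|\Delta\|_2^2\le\frac t2\|\Delta\|_2^2.
\]
So $\frac d{dt}\log|f|\le-\frac t2\|\Delta\|_2^2$, and the lemma follows from $f(0)=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scramble}}

Let $\mu\le(4n)^k$ be the number of non-identity Paulis of weight at most $k$, so that $\log|\mathcal H|\le\mu\log(3/\eps)$. Let $\alpha=\log(16\mu/\delta)$ and $q=\lceil4\alpha/(\tau_0\eps)^2\rceil$. Apply Theorem~\ref{thm:identify} with $\mathcal X=\mathcal H$ and
\[
U_H=(e^{-\ii HT})^{\otimes q},\qquad U'_H=(e^{-\ii H(T+\tau_0)})^{\otimes q}.
\]
Then $W_H=(e^{-\ii H\tau_0})^{\otimes q}$, which does not depend on $T$. The coefficient vector of a difference $H-H'$ is $\eps z$ for some $z\in\mathbb Z^\mu$. So by Lemma~\ref{lem:overlap}, each absolute row sum of $G$ is at most
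\[
\Big(\sum_{z\in\mathbb Z}e^{-\alpha z^2}\Big)^\mu\le(1+4e^{-\alpha})^\mu\le e^{\delta/4}.
\]
Hence $\|G\|\le e^{\delta/4}$. With $j=\lceil\log_2(2\mu\log(3/\eps)/\delta)\rceil$, the success probability is at least $e^{-\delta/4-\delta/2}\ge1-\delta$. The number of copies is $qj\le\poly(k,D)\,\eps^{-2}\log^2\frac n{\eps\delta}$.\qed

\begin{thebibliography}{WGFC14}\small
\bibitem[BAL19]{BAL19} E. Bairey, I. Arad, N. H. Lindner. Learning a local Hamiltonian from local measurements. \emph{Phys. Rev. Lett.} 122, 2019.
\bibitem[BLMT24]{BLMT24} A. Bakshi, A. Liu, A. Moitra, E. Tang. Structure learning of Hamiltonians from real-time evolution. \emph{FOCS}, 2024.
\bibitem[CCH26]{CCH26} C. Cedillo Vayson de Pradenne, J. Cotler, H.-Y. Huang. Learning Hamiltonians at long times. arXiv:2606.05690.
\bibitem[CCYZ12]{CCYZ12} P. J. Coles, R. Colbeck, L. Yu, M. Zwolak. Uncertainty relations from simple entropic properties. \emph{Phys. Rev. Lett.} 108, 2012.
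\bibitem[DOS24]{DOS24} A. Dutkiewicz, T. E. O'Brien, T. Schuster. The advantage of quantum control in many-body Hamiltonian learning. \emph{Quantum} 8, 2024.
\bibitem[GJL18]{GJL18} L. Gao, M. Junge, N. LaRacuente. Uncertainty principle for quantum channels. \emph{ISIT}, 2018.
\bibitem[HK06]{HK06} M. B. Hastings, T. Koma. Spectral gap and exponential decay of correlations. \emph{Comm. Math. Phys.} 265, 2006.
\bibitem[HKT24]{HKT24} J. Haah, R. Kothari, E. Tang. Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions. \emph{Nature Physics} 20, 2024.
\bibitem[HLB+24]{HLB24} H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau, J. R. McClean. Learning shallow quantum circuits. \emph{STOC}, 2024.
\bibitem[HTFS23]{HTFS23} H.-Y. Huang, Y. Tong, D. Fang, Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. \emph{Phys. Rev. Lett.} 130, 2023.
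\bibitem[KW60]{KW60} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 1960.
\bibitem[LR72]{LR72} E. H. Lieb, D. W. Robinson. The finite group velocity of quantum spin systems. \emph{Comm. Math. Phys.} 28, 1972.
\bibitem[LR99]{LR99} T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 1999.
\bibitem[LTW26]{LTW26} L. Lewis, E. Tang, J. Wright. Learning the structure of open quantum systems. arXiv:2606.30358.
\bibitem[LZH20]{LZH20} Z. Li, L. Zou, T. H. Hsieh. Hamiltonian tomography via quantum quench. \emph{Phys. Rev. Lett.} 124, 2020.
\bibitem[Pet91]{Pet91} D. Petz. On certain properties of the relative entropy of states of operator algebras. \emph{Math. Z.} 206, 1991.
\bibitem[Ruz16]{Ruz16} I. Z. Ruzsa. More differences than multiple sums. arXiv:1601.04146.
\bibitem[SLO26]{SLO26} M. Shin, J. Lee, C. Oh. Heisenberg-limited Hamiltonian learning without short-time control. arXiv:2604.27838.
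\bibitem[ST26]{ST26} M. Shin, Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596.
\bibitem[WA23]{WA23} D. S. Wild, \'A. M. Alhambra. Classical simulation of short-time quantum dynamics. \emph{PRX Quantum} 4, 2023.
\bibitem[WGFC14]{WGFC14} N. Wiebe, C. Granade, C. Ferrie, D. G. Cory. Hamiltonian learning and certification using quantum resources. \emph{Phys. Rev. Lett.} 112, 2014.
\bibitem[ZYLB21]{ZYLB21} A. Zubida, E. Yitzhaki, N. H. Lindner, E. Bairey. Optimal short-time measurements for Hamiltonian learning. arXiv:2108.08824.
\end{thebibliography}

\end{document}
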